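# Likelihoods for superpositions of OU-Gamma and other BNS stochastic volatility models: the exact order of the computational cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superpositions of positive Ornstein–Uhlenbeck (OU) processes are the usual way to give the Barndorff-Nielsen–Shephard (BNS) model realistic volatility persistence. Their likelihood is commonly called intractable. We determine its worst case cost. For $n$ returns and $p\le\infty$ components, a finite state filter computes the likelihood to relative error $1/n$ in time $n^{O(\min(p,\log^2n))}$. Our main results show that this exponent has the optimal order, already for OU-$\Gamma$ components. For the number of states of a filter this holds unconditionally. Under the exponential time hypothesis it holds for every algorithm, Monte Carlo methods included. For long memory models with power law jumps, the lower bound persists, up to a power of $\log\log n$ in the exponent, when all parameters are fixed and the returns are the only input. The proof embeds a bin packing problem in a sequence of returns.

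*Keywords and phrases.* Bin packing, exponential time hypothesis, Gamma process, long memory, Mellin transform, stochastic volatility.

**Contents.** 1 Introduction. 2 Preliminaries. 3 A filter for general superpositions. 4 The likelihood via a connection to bin packing. 5 The number of states. 6 General algorithms and Monte Carlo. 7 Examples.

## 1 Introduction

In the model of Barndorff-Nielsen and Shephard (2001) the log price solves
$$dx^*(t)=(\mu+\beta v(t))\,dt+v^{1/2}(t)\,dw(t),$$
where $w$ is a Brownian motion and $v$ is an independent stationary OU process driven by a subordinator. One OU process has exponentially decaying correlations. To capture volatility persistence, BNS add components with different decay rates. Barndorff-Nielsen (2001) allows a continuum of rates, which can produce long memory.

We take unit sampling intervals and $\mu=\beta=0$. Given $\tau_i=\int_{i-1}^iv(t)\,dt$, the returns $X_i$ are independent $N(0,\tau_i)$ variables. The likelihood is
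$$\mathscr L(\mathbf X)=\mathbb E\prod_{i=1}^nf_i(\tau_i),\qquad f_i(\tau)=(2\pi\tau)^{-1/2}e^{-X_i^2/(2\tau)}.\tag{1}$$

James (2006) set out to make (1) tractable. He reduced it to finite dimensional integrals, through the Gamma–Dirichlet calculus for OU-$\Gamma$ processes and their superpositions, and through a Fourier-cosine formula in general. He then proposed Monte Carlo evaluation of these integrals. James, Kim and Zhang (2013) continue the simulation part of that program.

Other approaches include Markov chain Monte Carlo [Roberts, Papaspiliopoulos and Dellaportas (2004), Griffin and Steel (2010)], particle methods [Andrieu, Doucet and Holenstein (2010)] and transform recursions for latent Markov processes [Bates (2006), Huang, Li and Yao (2026)]. For continuous superpositions one often uses moments instead [Stelzer, Tosstorff and Wittlinger (2015)].

These works leave open whether the likelihood of a superposition can be evaluated at a cost polynomial in $n$. We know of no earlier lower bound for this problem, and of no subexponential algorithm for continuous superpositions with a guarantee for all data.

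### 1.1 Proposal and outline

Write $p_*=\min(p,\log^2n)$, where $p$ is the number of components. We show that the cost of (1) is $n^{\Theta(p_*)}$.

Theorem 3.1 gives the upper bound by means of a finite state filter. Theorem 5.1 shows that every such filter needs $n^{cp_*}$ states. The main result is Theorem 6.1, which extends the lower bound to all algorithms under the exponential time hypothesis. In particular, the likelihood of one fixed long memory OU-Stable superposition has complexity
$$\exp\{(\log n)^{3+o(1)}\}.$$
Under that hypothesis it is therefore neither computable in polynomial time nor NP-hard.

The lower bounds rest on Proposition 4.1, whose idea is as follows. A short initial stretch of returns reveals the sizes of some volatility jumps, but is too short to reveal their decay rates. The remaining returns reveal the total amount of volatility that decays at each of about $\log^2n$ rates. The likelihood sums over the ways of assigning jumps to rates so that these totals come out right. That is a bin packing problem.

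**Remark 1.** Throughout, $\ell=\log n$. Positive constants $c,C$ may change from line to line and may depend on the fixed features of a model. The notation $\tilde O(\cdot)$ hides a fixed power of $\ell$.

## 2 Preliminaries

### 2.1 Superpositions as Poisson functionals

Let $\rho$ be the Lévy density of a subordinator, let $\bar\rho(x)=\int_x^\infty\rho$, and let $\Lambda$ be a finite measure on the decay rates. A *shot* $(s,x,\lambda)$ has birth time $s$, size $x$ and path $xe^{-\lambda(t-s)}1\{t\ge s\}$. The stationary superposition $v$ is the sum of the paths of a Poisson process of shots with intensity $\lambda\,ds\,\rho(x)dx\,\Lambda(d\lambda)$.

A shot born before time $0$ may be replaced by one born at $0$ with size $xe^{\lambda s}$. On $[0,n]$ we may thus use the intensity
$$\nu(ds,dx,d\lambda)=\big[\lambda\,ds\,\rho(x)+\delta_0(ds)\,x^{-1}\bar\rho(x)\big]\,dx\,\Lambda(d\lambda).\tag{2}$$

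We use the Mecke formula $\mathbb E\sum_{z\in\mathcal N}F(z,\mathcal N)=\int\mathbb EF(z,\mathcal N+\delta_z)\,\nu(dz)$ for a Poisson process $\mathcal N$ and $F\ge0$; see Last and Penrose (2018). By iteration, the probability of finding distinct points in sets $E_1,\dots,E_j$ is at most $\prod_i\nu(E_i)$. Also, if $S_y$ is the total size of the shots with $x\le y$, the exponential formula gives
$$\mathbb P(S_y>z)\le\exp\Big\{-\frac zy+\frac2y\int_{x\le y}x\,d\nu\Big\}.\tag{3}$$

### 2.2 The likelihood problem

Fix a rational $\alpha>0$ and let $\mathscr G_\alpha$ be the Gamma law with shape $\alpha$ and scale $1$. We consider three families.

**(I)** Sums of at most $p$ OU-$\Gamma$ processes. Here $\rho(x)=x^{-1}e^{-x}$ and $\Lambda=\sum_k\theta_k\delta_{\lambda_k}$. The input consists of $\mathbf X$ and the pairs $(\theta_k,\lambda_k)$.

**(II)** The continuous OU-$\Gamma$ superposition, with the same $\rho$ and $\Lambda=\theta\mathscr G_\alpha$. The input is $(\mathbf X,\theta)$.

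**(III)** One fixed model with $\Lambda=\mathscr G_\alpha$ and power law jumps. This means that $\rho(x)\asymp x^{-1-a}$ on $[1,\infty)$ for a rational $a>0$, and $\rho(x)\le Cx^{-1-a'}$ on $(0,1]$ for some $a'<1$. The input is $\mathbf X$ alone.

In (II) and (III) we put $p=\infty$. For the upper bound in (III) we assume that $\nu$-masses of boxes can be computed to inverse polynomial relative accuracy in polynomial time. Elementary quadrature does this in (I), (II) and the examples of Section 7.

Fix a sufficiently large constant $C_0$. An input is *admissible* if it consists of rationals with $O(n)$ bits each, the $|X_i|$ and $\lambda_k$ lie in $[n^{-C_0},n^{C_0}]$, the shapes $\theta,\theta_k$ lie in $[2^{-n},n^{C_0}]$, and at most $n^{C_0}$ components are listed.

A *filter with $S$ states* is a function
$$\mathbf X\mapsto\mathsf M_1(X_1)\mathsf M_2(X_2)\cdots\mathsf M_n(X_n),$$
where the $\mathsf M_i(\cdot)$ are nonnegative matrices with at most $S$ rows and columns, the first being a row vector and the last a column vector. They may depend on $n$ and on the parameters in any way. Grid filters in the style of Kitagawa (1987) have this form, as do all finite hidden Markov approximations.

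### 2.3 Some points about complexity

Algorithms may be randomized, and must succeed with probability at least $3/4$ on every input. The *exponential time hypothesis* (ETH), in its randomized form, states that for some $\delta>0$ no algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

By a *formula* we mean a conjunction of clauses with at most three literals each, in which every variable occurs at least once and at most a fixed constant number of times. Its *size* is the number of variables plus the number of clauses. We use two published results.

**(F1)** Under ETH there is $\delta_0>0$ such that satisfiability of formulas of size $N$ cannot be decided in time $O(2^{\delta_0N})$. This follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001).

**(F2)** A formula of size $N$ can be converted in polynomial time into one of size $N'$, where $N\le N'\le N\log^CN$, with the following properties. Satisfiability is preserved. If the first formula is unsatisfiable, every assignment violates at least $cN'$ clauses of the second. This is the short PCP theorem of Dinur (2007), which builds on Ben-Sasson and Sudan (2008), combined with the occurrence reduction of Papadimitriou and Yannakakis (1991).

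## 3 A filter for general superpositions

**Theorem 3.1.** *Let $n\ge3$, $0<\epsilon<1$ and $P=n/\epsilon$. In each of (I)–(III) there is a filter with $P^{O(\min(p,\log^2P))}$ states whose value lies in $(1\pm\epsilon)\mathscr L(\mathbf X)$ for every admissible input. It can be constructed and evaluated deterministically within a time bound of the same form.*

### 3.1 Construction of the filter

**Proof.** In this section *polynomial* means at most $P^{O(1)}$. It suffices to obtain relative error $O(\epsilon)$. Write $F=\prod_if_i(\tau_i)$.

*Step 1: negligible events.* Consider the shots with size in $[1,2]$ and rate at most $n^{C_0}$. With probability at least $e^{-P^{O(1)}}$, exactly one such shot is born in each $(i-1,i-\frac12]$ and all other shots have polynomial total size. Then every $\tau_i$ and $1/\tau_i$ is polynomial. Also $f_i\le1/|X_i|$.

Hence there is a polynomial $B\ge P$ such that $\mathscr L\ge e^{-B}$ and every partial product of the $f_i$ is at most $e^B$. Call an event *negligible* if its probability is at most $e^{-3B}$. Such an event contributes at most $e^{-B}\mathscr L$.

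Choose an inverse polynomial $\tau_*$ with $f_i\le e^{-3B}$ on $(0,\tau_*]$, and replace $f_i(\tau)$ by $f_i(\max(\tau,\tau_*))$. This changes $\mathscr L$ by at most $e^{-2B}$. Now $\log f_i$ has a polynomial Lipschitz constant on $\mathbb R$. So there is an inverse polynomial $\zeta$ such that changing $v$ by $O(\zeta)$ in $L^1[0,n]$ changes $F$ by a factor $e^{O(\epsilon)}$.

*Step 2: finitely many types of shot.* We may delete the shots larger than a suitable polynomial $R$. In (I) and (II) their presence is a negligible event. Case (III) is treated in Section 3.2.

By (3), the shots below a suitable inverse polynomial size have total size at most $\zeta$ outside a negligible event. Delete them too. The remaining intensity is polynomial, so outside a negligible event the number of shots is at most a polynomial $M$. Delete the shots with $\lambda>RM/\zeta$, each of which has integral at most $\zeta/M$.

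As a map into $L^1[0,n]$, the path of a shot is Lipschitz in $(s,x,\lambda)$ with a polynomial constant. We may therefore round these coordinates upward to a grid of inverse polynomial mesh. If $p\le\log^2P$, we leave the rates unrounded.

There are now polynomially many types of shot, with independent Poisson counts that may be truncated at $M$. Their means are needed only to inverse polynomial relative accuracy.

*Step 3: few rates.* Suppose $p>\log^2P$. The rates lie in $O(\log P)$ intervals $[u,2u]$. On each, interpolate $\lambda\mapsto e^{-\lambda t}$ at $j$ Chebyshev points. For all $t\ge0$ the error is at most
$$2\Big(\frac u4\Big)^j\frac{t^je^{-ut}}{j!}\le2\cdot4^{-j}.$$
The interpolation coefficients are $O(\log j)$ and do not depend on $t$. Take $j=O(\log P)$.

In either case, every path is now within $\zeta/M$ in $L^1[0,n]$ of a signed combination of paths with the same birth time. The rates used come from one list $\lambda_1,\dots,\lambda_K$, with $K=O(\min(p,\log^2P))$.

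*Step 4: recursion.* Let $v_k$ be the current total at rate $\lambda_k$, initially zero. At step $i$ set $\tau=\sum_kv_k(1-e^{-\lambda_k})/\lambda_k$, and multiply each $v_k$ by $e^{-\lambda_k}$. Then go through the types born in $(i-1,i]$, including time $0$ when $i=1$. For each type, sum over its count with Poisson weights, adding the corresponding increments to $(v_1,\dots,v_K,\tau)$. Finally multiply the weight by $f_i(\tau)$.

Round the state to an inverse polynomial grid after each operation. There are polynomially many operations and none amplifies earlier errors in the $v_k$, so a fine enough grid preserves the accuracy.

All coordinates are polynomially bounded, which gives $P^{O(K)}$ states. All weights are nonnegative, so floating point arithmetic with $O(K\log P)$ digits suffices. ∎

### 3.2 Large jumps under power law tails

We complete Step 2 for (III). A large jump is no longer a negligible event, so we compare it with a smaller one.

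Put $B_0=n^{2C_0}$ and $b=C\log P$. A *spike* at $i$ is a shot born in $(i-1,i-\frac12]$, with rate in $[b,b+1]$ and size in $[4bB_0,8bB_0]$. It adds between $B_0$ and $8B_0$ to $\tau_i$, and at most $8B_0e^{-b/2}$ to all later variances together.

The spikes at each $i$ have bounded intensity, which is at least an inverse polynomial. For $C$ large, their total effect on later variances is at most $\zeta$ outside a negligible event.

Integrating out the spikes thus replaces $F$, up to a bounded factor and a negligible term, by
$$\bar F=\prod_i\bar f_i(\tau_i),\qquad\bar f_i(t)=\mathbb Ef_i(t+S_i).$$
Here $S_i$ is the contribution of the spikes at $i$, and $\tau$ now comes from the other shots.

Each $\bar f_i$ decreases on $[B_0,\infty)$. For some polynomial $Q$ it lies between $Q^{-1}(1+t)^{-1/2}$ and $Q(1+t)^{-1/2}$; the lower bound comes from the event of exactly one spike. Put $R_0=Q^4(1+B_0)+8bB_0$. Then for $0\le t'\le t$,
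$$\bar f_i(t)\le Q^2\bar f_i(t'),\qquad\text{and}\qquad\bar f_i(t)\le\bar f_i(t')\ \text{ if }t\ge R_0.\tag{4}$$

Use the representation with births on the whole line. Let $t^*=s+\lambda^{-1}\log(x/R_0)$ be the time at which a shot falls to $R_0$. For $R>2R_0$, call a shot *large* if $x>R$, $s\le n$ and $t^*>0$. If there are no large shots, all sizes in (2) are at most $R$. Large shots have total intensity $O(nR^{-a}\log R)$.

By (4), adding a large shot with $t^*>n$ multiplies $\bar F$ by at most $Q^2$.

If $t^*\le n$, compare the large shot with any shot having the same $(t^*,\lambda)$ and size in $[R_0,2R_0]$. The second path lies below the first, and they agree outside $[s,t^*]$. On that interval the first path is at least $R_0$. At most two sampling intervals are partly covered, so (4) bounds the ratio of the two values of $\bar F$ by $Q^4$.

In the coordinates $(t^*,x,\lambda)$ the intensity is $\lambda\,dt^*\rho(x)dx\,\Lambda(d\lambda)$. Two applications of the Mecke formula give
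$$\mathbb E[\bar F;\text{ some shot is large}]\le CQ^2nR^{-a}\log R\;\mathbb E\bar F+\frac{Q^4\bar\rho(R)}{\bar\rho(R_0)-\bar\rho(2R_0)}\,\mathbb E[\bar FN_0],$$
where $N_0$ counts the shots with size in $[R_0,2R_0]$ and $0<t^*\le n$.

The variable $N_0$ is Poisson with mean $O(n)$. Since $\bar F\le e^B$ and $\mathscr L\ge e^{-B}$, truncating $N_0$ at a polynomial level shows that $\mathbb E[\bar FN_0]\le P^{O(1)}\mathscr L$. A large polynomial $R$ now makes the displayed bound at most $\epsilon\mathscr L$. It also makes $\nu(x>R)\le\epsilon$. Hence deleting the shots above $R$ changes $\mathscr L$ by a factor $1+O(\epsilon)$. ∎

**Remark 2.** The interpolation in Step 3 is the device behind the fast Laplace transform of Rokhlin (1988). The cube of a logarithm also appears in the entropy bounds of Gao, Li and Wellner (2010) for Laplace transforms.

## 4 The likelihood via a connection to bin packing

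A *packing problem* consists of nonnegative integer items $a_e$ and bins $k=1,\dots,K$. Bin $k$ has an integer target $b_k\ge0$ and an integer capacity $c_k\ge1$. We require that $\sum b_k=\sum a_e$ and that $\sum c_k$ is at least the number of items.

The problem is *solvable* if the items can be partitioned into sets $I_k$ with $|I_k|\le c_k$ and $\sum_{I_k}a_e=b_k$. Its *defect* $d$ is the least number of bins with $\sum_{I_k}a_e\ne b_k$, over all families of disjoint sets $I_k$ of any cardinalities. Adding zero items does not change the defect.

### 4.1 Returns built from a packing problem

Set
$$T=\lfloor n^{1/4}\rfloor,\quad A=\lfloor n^{1/100}\rfloor,\quad r=n^{-1/40},\quad J=24,\quad\kappa=n^{-9/10},\quad\omega=\ell/100.$$
Let $m_0=1$, $m_k=c_k+J$ for $k\ge1$, and $m=\sum_{k=0}^Km_k$. Pad the items with zeros until there are $m$ of them. We assume
$$K\le10^{-4}\ell^2,\qquad m\le\ell^4,\qquad\sum a_e\le A/2.\tag{5}$$
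Put $x_e=1+a_e/A$, $M_0=1$ and $M_k=m_k+b_k/A$. Then $\sum_ex_e=\sum_kM_k$.

Define $y(\lambda)=\log(1+\lambda/\kappa)$ and $y_k=k\pi/\omega$. For $1\le k\le K$ choose a rational $\lambda_k$ with $|y(\lambda_k)-y_k|\le1/n$. For large $n$ we have $\kappa/\omega\le\lambda_k\le n^{-0.868}$. Let
$$\chi_0=\delta_0+\sum_{k=1}^K\Big[(M_k-J)\delta_{\lambda_k}+\sum_{j=1}^J\delta_{\lambda_k(1+jr)}\Big].$$
In family (I), replace $r$ by $0$ in this one formula.

Let $s_e=(e-1)T$ and $t_0=mT$. The target volatility is
$$h(t)=\sum_{s_e<t}x_e\quad(0<t\le t_0),\qquad h(t_0+t)=\int e^{-\lambda t}\chi_0(d\lambda)\quad(t\ge0).$$
Thus $1\le h\le m+1$. Apart from its jumps at the *event times* $s_e$, the function $h$ has slope at most $n^{-0.86}$ in absolute value.

Put $h_i=\int_{i-1}^ih$, and obtain $X_i$ by rounding $h_i^{1/2}$ so that $|X_i^2-h_i|\le n^{-2/3}$. For given capacities, the first $t_0$ returns depend only on the items and the others only on the targets.

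The model is governed by a small number $\theta$.

* In (I), take $\Lambda=\theta\Lambda_0$ with $\Lambda_0=\delta_{n^{-2}}+\sum_{k=1}^K\delta_{\lambda_k}$.
* In (II), take $\Lambda=\theta\Lambda_0$ with $\Lambda_0=\mathscr G_\alpha$.
* In (III), use the returns $H^{1/2}X_i$, where $H$ is a power of $4$. Their likelihood is $H^{-n/2}$ times that of $\mathbf X$ under the Lévy density $H\rho(Hx)$. We work with this rescaled model, and put $\theta=H^{-a}$ and $\Lambda_0=\mathscr G_\alpha$.

Call a shot *visible* if $x>1/n$. If $\theta\le n^{-C_1}$ for a large constant $C_1$, all three models have the following properties.

**(a)** The visible shots have total intensity at most $\theta n^C$, with $C$ independent of $C_1$.

**(b)** The other shots have total size at most $n^{-2/3}$, except with probability at most $e^{2-n^{1/3}}$.

**(c)** On $s>0$ and $\frac12\le x\le3$, we have $\nu\asymp\theta\,ds\,dx\,\lambda\Lambda_0(d\lambda)$.

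Properties (a) and (c) follow from (2). Property (b) follows from (3), because $\int_{x\le1}x\,d\nu\le Cn^2\theta^c\le1/n$. In (III) this uses $\int\min(x/H,1)\rho(x)dx\le CH^{-\min(a,1)/2}$.

Let $w_0=1$. For $k\ge1$ let $w_k=\lambda_k$ in (I), and $w_k=r\lambda_k^{1+\alpha}$ otherwise. Define
$$W=\frac{\mathscr L(\mathbf X)}{\prod_if_i(X_i^2)},\qquad V=\prod_{k=0}^K\big(\theta T^{-1/2}w_k\big)^{m_k}.$$
Both $V$ and the denominator of $W$ are explicit.

**Proposition 4.1.** *There are constants $C_1,C$ such that the following holds for all large $n$, whenever (5) holds and $e^{-\ell^6}\le\theta\le n^{-C_1}$.*

*(i) If the packing problem is solvable, then $W\ge\ell^{-Cm}n^{-CK}V$.*

*(ii) If it has defect $d$, then $W\le\ell^{Cm}n^C\theta^{d/4}V$.*

Only a power of $\ell$ is lost per item. This precision is what allows a polynomial value of $1/\theta$, and hence a fixed model in (III).

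In both proofs we write $W=\mathbb Ee^{-D}$, where
$$D=\sum_i\varphi(\tau_i/X_i^2),\qquad\varphi(z)=\tfrac12(\log z+z^{-1}-1).$$
We have $\varphi(z)\ge c\min(1,(z-1)^2)$ for all $z>0$, and $\varphi(z)\le C(z-1)^2$ for $z\ge\frac13$.

### 4.2 Proof of (i)

Take a solution and distribute the added zeros so that bin $k$ has exactly $m_k$ items, for $k=0,\dots,K$. In each bin $k\ge1$, call $J$ of the zeros *tuning items* and the remaining items *ordinary*.

We describe a set of configurations with exactly one visible shot for each item $e$, born in $(s_e,s_e+\frac12]$.

*Sizes.* Put $\eta_0=\ell^{-6}T^{-1/2}$. In each bin, all sizes $x'_e$ but one range freely within $\eta_0$ of $x_e$. The last size ranges over the interval that brings the bin total within $1/n$ of $M_k$. Then $\sum_e|x'_e-x_e|\le3m\eta_0$.

*Rates.* The shot in bin $0$ has rate at most $n^{-2}$. In (I), the shots in bin $k\ge1$ have rate $\lambda_k$.

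In (II) and (III) they have rates $\lambda_k(1+rz_e)$. The ordinary $z_e$ range freely over $[-\ell^{-5},\ell^{-5}]$. For the tuning items consider the equations
$$\sum_{e\text{ in bin }k}x'_ez_e^{\,l}=\sum_{j=1}^Jj^{\,l},\qquad l=1,\dots,J.\tag{6}$$
The ordinary items contribute $o(1)$, and the tuning sizes are $1+o(1)$. The matrix $(l\,j^{l-1})_{l,j\le J}$ is nonsingular. By the implicit function theorem, (6) has a solution near $(1,\dots,J)$. We let the tuning coordinates range within $1/n$ of that solution.

*Fit.* The $l$th derivative of $z\mapsto e^{-\lambda_k(1+rz)t}$ is $O(r^l)$, uniformly for $t\ge0$, $|z|\le J+1$ and $l\le J+1$. By Taylor's formula, the sum of the paths with their births moved to $t_0$ differs from $h$ on $[t_0,n]$ by $O(K/n+mr^{J+1})$. Moving the births back changes this sum by $\tilde O(n^{-0.868}T)$.

On the event in (b) we therefore have $|\tau_i-X_i^2|=O(n^{-0.6})$ for $i>t_0$. These indices contribute $o(1)$ to $D$.

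For $i\le t_0$ the error is $O(m\eta_0)$, except at the $m$ indices $s_e+1$. At those, $\tau_i/X_i^2\in[\frac13,2]$. Hence $D\le C(m^3T\eta_0^2+m)\le Cm$.

*Probability.* By (c), the set of these configurations has $\nu^{\otimes m}$-measure at least $\ell^{-Cm}n^{-CK}V$. Indeed, only $O(K)$ coordinates have been confined more tightly than their free ranges, each at polynomial cost. By (a) and (b), the absence of further visible shots and the bound on the small shots cost a constant factor. ∎

### 4.3 Proof of (ii)

Discard three events: that $D>2m\log(1/\theta)$, that there are more than $3m$ visible shots, and that the bound in (b) fails. For $C_1$ large, each contributes at most $\theta^{2m}$ to $W$. This is acceptable because $V\ge\theta^{3m/2}$ and $d\le m$.

We bound the probability of what remains. From now on only visible shots are counted in $\tau_i$.

*Step 1: the jumps of $h$ must be reproduced.* Put $\eta=\ell^{12}T^{-1/2}$ and $G=\lfloor T/(100m)\rfloor$. Call an index $i$ *good* if $|\tau_i-h_i|\le\eta$. Every other index adds at least $c\eta^2/m^2$ to $D$, and $D\le2m\ell^6$. So fewer than $G$ indices are not good.

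Mark all birth times and all event times, at most $4m$ times in total. Divide them into *clusters* by cutting at every gap longer than $5G$. A cluster has length at most $20mG\le T/5$, so it contains at most one event time. Call it *active* if it contains one, and *idle* otherwise. The first cluster contains $s_1=0$.

Consider a cluster spanning $[s',s'']$, with $s''+G+1\le n$. Choose a good index $j\in[s''+1,s''+G+1]$. Unless this is the first cluster, also choose good indices $i_1\in[s'-3G,s'-2G]$ and $i_2\in[s'-G,s']$.

Let $o_i$ be the contribution to $\tau_i$ from earlier clusters. For $i\ge i_1$ it is a positive combination of decreasing geometric sequences, so it is decreasing and convex. It equals $\tau_i$ at $i_1$ and $i_2$, and thus $o_{i_1}-o_{i_2}\le3\eta$. Convexity gives
$$0\le o_{i_2}-o_j\le3\eta\,(j-i_2)/G=\tilde O(\eta).\tag{7}$$
For the first cluster $o_i=0$. In either case, the cluster's own contribution to $\tau_j$ is $x_e+\tilde O(\eta)$ if it contains $s_e$, and $\tilde O(\eta)$ if it is idle.

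*Step 2: the active shots follow $h$.* Fewer than $T/4$ indices either are not good or have a sampling interval that meets some $[s',s''+G+1]$. At all other indices the idle clusters contribute $\tilde O(\eta)$, since paths decrease after birth.

Let $U$ be the sum of the paths in active clusters. It decreases on $[t_0-4T/5,\infty)$. For $t_0\le t\le n-T$, bound $U(t)$ between its averages over two such remaining sampling intervals, one on each side of $t$ and within distance $T/2$. This gives
$$U(t)=h(t)+\tilde O(\eta),\qquad t_0\le t\le n-T.\tag{8}$$

By Step 1, the cluster of item $e$ has value at most $x_e+\tilde O(\eta)$ at time $t_0$. By (8), these values sum to $\sum x_e+\tilde O(\eta)$. So each of them equals $x_e+\tilde O(\eta)$.

Let $\chi$ be the measure that places, at the rate of each active shot, its value at time $t_0$. Then $U(t_0+t)=\int e^{-\lambda t}\chi(d\lambda)$.

*Step 3: the decay locates the rates.* Let $z=\sigma+\mathrm i\xi$, with $\sigma=1/\ell$ and $|\xi|\le2\omega$. The Gamma integral gives
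$$\int_0^\infty(\kappa t)^ze^{-\kappa t}\,[U-h](t_0+t)\,\frac{dt}t=\Gamma(z)\int e^{-zy(\lambda)}(\chi-\chi_0)(d\lambda).$$
The left side is $\tilde O(\eta)$. For $t\le n/2$ this follows from (8), and the remaining part is $O(me^{-\kappa n/2})$.

Stirling's formula gives $1/|\Gamma(z)|\le C(1+|\xi|)e^{\pi|\xi|/2}=\tilde O(n^{\pi/100})$. Since $\eta=\tilde O(n^{-1/8})$ and $r^2=n^{-1/20}$, we obtain
$$\Big|\int e^{-\sigma y}e^{-\mathrm i\xi y}\,d(\chi-\chi_0)\Big|\le r^2,\qquad|\xi|\le2\omega.\tag{9}$$

The function $\sin^2(\omega y)$ uses only the frequencies $0$ and $\pm2\omega$. Every atom of $\chi_0$ has $y$ within $O(r)$ of some $y_k$. Hence
$$\int e^{-\sigma y}\sin^2(\omega y)\,d(\chi+\chi_0)=\tilde O(r^2).\tag{10}$$

For $0\le k\le K$, let $E_k$ be the set of rates with $|y-y_k|<\pi/(2\omega)$, and put
$$\psi_k(y)=e^{-\sigma(y-y_k)}\Big(\frac{\sin\omega(y-y_k)}{\omega(y-y_k)}\Big)^2.$$
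The squared factor is a translate of the Fourier transform of a probability density on $[-2\omega,2\omega]$. Also $\sigma y_k\le1$. So (9) gives $\int\psi_k\,d(\chi-\chi_0)=O(r^2)$.

Considering $E_k$ and its complement separately shows that $|\psi_k-1_{E_k}|\le Ce^{-\sigma y}|\sin\omega y|$ for $y\ge0$. By (10) and the Cauchy–Schwarz inequality,
$$\chi(E_k)=M_k+\tilde O(r),\qquad k=0,\dots,K.\tag{11}$$
Comparing total masses, $\chi$ has mass $\tilde O(r)$ outside these sets.

*Step 4: a defect requires extra shots.* Each active cluster contains a shot. So there are $m+q$ visible shots for some $q\ge0$. Call an item *simple* if its cluster contains exactly one shot. At least $m-q$ items are simple, and at most $2q$ shots do not belong to simple items.

The shot of a simple item has $\chi$-mass at least $\frac12$, so its rate lies in some $E_k$. Let $I_k$ be the set of simple items with rates in $E_k$. Since $M_k\le m_k+\frac12$, (11) gives $|I_k|\le m_k$.

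If $E_k$ contains no other active shot, then $\sum_{I_k}x_e=M_k+\tilde O(r)$. The sum and $M_k$ are multiples of $1/A$, and $\tilde O(r)=o(1/A)$, so they are equal. Their fractional parts give $\sum_{I_k}a_e=b_k$ for $k\ge1$. Consequently
$$d\le2q.$$

*Step 5: counting.* Consider a simple item $e\ge2$ in $I_k$, where $k\ge1$. Its shot is confined in all three coordinates.

* By (10), $|y(\lambda)-y_k|=\tilde O(r)$. Since $\lambda_k\ge\kappa/\omega$, its rate is $\lambda_k(1+\tilde O(r))$.
* It decays by $O(\eta)$ before time $t_0$, so its size is $x_e+\tilde O(\eta)$.
* By (7), every sampling interval lying between its birth and $s_e$ has $|\tau_i-h_i|\ge\frac12$. Each adds at least $c/m^2$ to $D$, so its birth time is $s_e+\tilde O(1)$.

By (c), the shot lies in a deterministic set of intensity $\tilde O(\theta T^{-1/2}w_k)$.

Let $m'$ be the number of these items. As $|I_0|\le1$, we have $m-m'\le q+2$. There are at most $(K+1)^m$ ways to choose them and their bins.

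Each factor of $V$ is at least $\theta n^{-C}$, and $|I_k|\le m_k$. So the product of their intensities is at most $\ell^{Cm}V(\theta n^{-C})^{-(m-m')}$. By (a), each of the other $m-m'+q$ shots costs at most $\theta n^C$.

The probability for a given $q$ is therefore at most $\ell^{Cm}V\theta^qn^{C(q+1)}$. Summing over $q\ge d/2$ proves (ii) when $C_1$ is large. ∎

**Remark 3.** Mellin analysis of Laplace inversion goes back at least to McWhirter and Pike (1978). Locating a positive measure by a nonnegative test function with prescribed zeros is also a known device; see de Castro and Gamboa (2012). Here it lets the data create discrete bins even when $\Lambda$ has a density.

## 5 The number of states

Our first consequence needs no complexity hypothesis.

**Theorem 5.1.** *There are constants $c,C,p_0$ such that, for $p\ge p_0$ and all large $n$, every filter within a factor $2$ of $\mathscr L$ on all admissible returns has at least $n^{cp_*}$ states. This holds for each fixed model (III), for (II) with $\theta=n^{-C}$, and for a member of (I) with all $\theta_k=n^{-C}$.*

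**Proof.** Let $K=\lfloor10^{-4}p_*\rfloor$ and $Z=\lfloor n^{1/200}\rfloor$. For a word $z\in\{0,\dots,Z-1\}^K$ put
$$b_k(z)=KZ+Kz_k+k\in(KZ,2KZ].$$
Greedy selection gives at least $Z^{K/2}2^{-K}$ words, any two of which differ in at least $K/2$ places. For $p_0$ large, at least $n^{K/500}$ of them have the same value of $\sum_kb_k(z)$. Keep only those.

For two words $z,z'$, consider the packing problem with items $b_k(z)$, targets $b_k(z')$ and unit capacities. It satisfies (5), and it is solvable when $z=z'$.

Two items together exceed any target, and $b_k(z)\equiv k\pmod K$. So bin $k$ can be filled only if $z_k=z'_k$. Hence the defect is at least $K/2$ when $z\ne z'$.

The model and $V$ are the same for all pairs, and $m=O(K)$. For $\theta$ a sufficiently small power of $n$, Proposition 4.1 gives
$$\max_{z\ne z'}W(z,z')\le n^{-K}\min_zW(z,z).\tag{12}$$

Cut a filter with $S$ states at time $t_0$, and divide it by $\prod_if_i(X_i^2)$. This approximates $W(z,z')$ within a factor $2$ by a sum $\sum_{j\le S}u_j(z)u'_j(z')$ with nonnegative factors. For each $z$, choose an index $j$ that supplies at least $1/S$ of the diagonal value.

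If $S<n^{K/500}$, two words $z\ne z'$ choose the same index. Then
$$4W(z,z')W(z',z)\ge u_j(z)u_j'(z')\,u_j(z')u_j'(z)\ge\frac{W(z,z)W(z',z')}{4S^2}.$$
By (12), $S\ge n^K/4$, a contradiction. ∎

## 6 General algorithms and Monte Carlo

### 6.1 Hard packing problems

Jansen, Kratsch, Marx and Schlotter (2013) proved an ETH lower bound for bin packing with exponent of order $K/\log K$. We understand that Bringmann, Dürr and Węgrzycki (2026) remove the logarithm, and we claim no novelty on that point. We need a version in which $K$ grows and the defect is controlled, so we give a full proof.

**Proposition 6.1.** *Take a formula of size $N$, and let $K=Q^5+1\le N^{0.7}$ for an integer $Q\ge2$. With probability $1-o(1)$ as $N\to\infty$, one can construct in polynomial time a packing problem with $K$ bins such that:*

*(i) $\sum c_k=O(N)$ and $\sum a_e\le2^{O(N/K)}$;*

*(ii) the problem is solvable if the formula is satisfiable;*

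*(iii) if its defect is $d$, some assignment violates at most $CdN/K$ clauses.*

**Proof.** Form the graph whose vertices are the variables and clauses, and whose edges are the occurrences of variables in clauses. Each vertex has *options*, which claim some of its edges. A variable has one option per truth value, claiming the occurrences made false by that value. A clause has one option per edge, claiming just that edge.

The formula is satisfiable exactly when options can be chosen so that no edge is claimed twice.

*Boxes and colours.* Label $K-1$ ordinary bins by $\{1,\dots,Q\}^5$, and keep one spare bin. Place the vertices independently and uniformly in the ordinary bins.

An *object* $o$ is a vertex or an edge. Let $S_j(o)$ be the set of $j$th coordinates of its one or two vertices. The *box* of $o$ is $\prod_{j\le5}S_j(o)$. It contains at most $32$ bins, and contains a given bin with probability at most $32/Q^5$.

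Since degrees are bounded, the objects split into $O(1)$ classes within which the boxes are independent. By Chernoff's bound and $N/K\ge N^{0.3}$, with probability $1-o(1)$ every bin lies in at most $\Delta=O(N/K)$ boxes. Greedily colour the objects with $32\Delta$ colours so that objects with intersecting boxes have different colours.

*Numbers.* We use a mixed radix. There is one low digit in base $N^2$ for each pair $(j,S)$, where $j\le5$ and $S\subset\{1,\dots,Q\}$ has one or two elements. There is one high digit in base $8$ for each colour. Let $[o]$ be the number with a $1$ in the five digits $(j,S_j(o))$, a $1$ in the digit of its colour, and zeros elsewhere.

There are two kinds of item. Each edge $g$ gives a *token* $[g]$. Each option of a vertex $u$ gives the item
$$[u]+\sum_{g\ni u,\ g\text{ not claimed}}[g].$$
The target of an ordinary bin is the sum of $[u]+\sum_{g\ni u}[g]$ over the vertices $u$ placed in it. Its capacity is $\Delta$.

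The spare bin has the remaining total as its target, and capacity equal to the number of items. This target is nonnegative, because every vertex appears in an option item, and every edge appears in its token and in one option item of its variable.

The numbers have $O(Q^2\log N+\Delta)$ bits. This is $O(N/K)$ because $Q^7\le N^{0.98}$, which proves (i).

For (ii), put the chosen option item of each vertex, and the tokens it claims, in the bin of that vertex. Put all other items in the spare bin.

For (iii), suppose that $I_k$ meets the target of an ordinary bin $k=(k_1,\dots,k_5)$. The low digits cannot carry, since their totals are $O(N)$. The target vanishes in digit $(j,S)$ whenever $k_j\notin S$. So every object appearing in an item of $I_k$ has a box containing $k$.

These objects have distinct colours, and each appears in at most six items. The high digits therefore cannot carry either. It follows that every object appears in $I_k$ exactly as often as in the target.

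Thus $I_k$ contains exactly one option item for each vertex placed at $k$, and no other option items. For each edge, the number of these options that claim it equals the number of its tokens in $I_k$.

Each edge has only one token. So no edge is claimed twice by vertices in correctly filled bins. At most $d\Delta$ vertices lie in the other bins. Assign the variables among them arbitrarily. Since degrees are bounded, $O(d\Delta)$ clauses are violated. ∎

### 6.2 The cost of the likelihood

Call $p=p(n)$ *regular* if it is nondecreasing, computable in time $O(n)$, and satisfies $p(2n)\le2p(n)$. Constant functions are regular.

**Theorem 6.1.** *Assume ETH. There are positive constants $c,C,p_0$ with the following properties.*

*(i) Consider (I) with any regular $p\ge p_0$, or (II). No algorithm approximates $\mathscr L$ within a factor $2$ on all admissible inputs in time $O(n^{c\min(p,\log^2n)})$.*

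*(ii) Consider a fixed model (III). No algorithm approximates $\log\mathscr L$ within $c\log^3n$ on all admissible returns in time*
$$O\Big(\exp\Big\{\frac{\log^3n}{(\log\log n)^C}\Big\}\Big).$$
*The same holds for (II), and for (I) with $p\ge\log^2n$, when all shape parameters are restricted to $[n^{-C},1]$.*

**Proof.** (i) Take a formula of large size $N$. Let $n$ be the least power of two with $p_*\ell\ge C_2N$, where $C_2$ is a large constant. Regularity gives $p_*\ell\le8C_2N$.

Put $Q=\lfloor(10^{-5}p_*)^{1/5}\rfloor$ and $K=Q^5+1$. For $p_0$ large we have $K\asymp p_*$, $K\le10^{-4}\ell^2$ and $K+1\le p$. Also $K=O(N^{2/3})$, because $p_*^{3/2}\le p_*\ell$.

Apply Proposition 6.1. Then $m=O(N)=O(\ell^3)$ and $\sum a_e\le n^{O(1/C_2)}$, so (5) holds for $C_2$ large. Construct the returns of Section 4.1 with $\theta=2^{-\lceil\ell^5\rceil}$.

A satisfiable formula gives a solvable problem, and an unsatisfiable one gives $d\ge1$. The upper bound in Proposition 4.1, divided by the lower bound, is at most
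$$\theta^{1/4}\exp\{O(\ell^3\log\ell)\}\longrightarrow0.$$
A factor $2$ approximation of $\mathscr L$ therefore decides satisfiability.

The construction takes time $n^{O(1)}$, with an exponent independent of $p$. The total time is
$$n^{O(1)}+O(n^{cp_*})\le\exp\{O(c+1/p_0)N\}.$$
This contradicts (F1) if $c$ is small and $p_0$ is large.

(ii) First apply (F2), obtaining a formula of size $N'$. Let $n$ be the least power of two with $\ell\ge(N')^{1/3}\log N'$. Choose $K\asymp\ell^2$ as above.

Then $K\le(N')^{0.7}$ and $N'/K=o(\ell)$, so Proposition 6.1 applies and (5) holds. Moreover
$$m\log\ell=O(N'\log N')=o(K\ell).$$
If the original formula is unsatisfiable, (F2) and Proposition 6.1(iii) give $d\ge c'K$ for a constant $c'>0$. The ratio of the two bounds in Proposition 4.1 is then at most $n^{O(K)}\theta^{c'K/4}$.

Choose $\theta\asymp n^{-C_3}$, with $C_3$ a constant so large that this ratio is at most $n^{-K}$. In (III) this only multiplies the returns by a fixed power of $n$, and the model itself is unchanged.

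Since $K\ell\asymp\ell^3$, an approximation of $\log\mathscr L$ within $c\ell^3$ separates the two cases when $c$ is small. Finally $\ell^3\le N(\log N)^{O(1)}$ and $\log\ell\asymp\log N$. For $C$ large, the stated running time is $2^{o(N)}$, contradicting (F1). ∎

### 6.3 Some practical issues

Suppose an unbiased estimator of $\mathscr L$ can be generated in time $t(n)$, and has variance at most $\gamma(n)\mathscr L^2$ on all admissible inputs. By Chebyshev's inequality, averaging $O(1+\gamma(n))$ copies gives a factor $2$ approximation. So Theorem 6.1 applies to $t(n)(1+\gamma(n))$.

Under ETH, therefore, no proposal density or exact sampler can give Monte Carlo procedures such as those of James (2006) both polynomial cost and polynomial relative variance uniformly over superpositions. The same is true of particle filters.

**Remark 4.** These are worst case results, and the returns of Section 4.1 are atypical under the model being evaluated. The theorems do not exclude algorithms that are fast on most samples drawn at the true parameter. In (I) the hard rates shrink with $n$, and each fixed finite superposition has polynomial cost by Theorem 3.1. In (II) we have not proved a lower bound with $\theta$ held fixed.

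## 7 Examples

### 7.1 OU-$\Gamma$

Family (I) is, up to a common scale, the equally weighted case of the superposition in James (2006, Section 3.6). Under ETH its likelihood has complexity $n^{\Theta(p)}$ until $p$ reaches the order $\log^2n$. Further components, even a continuum of them, do not change the order of the exponent.

### 7.2 OU-Stable

Take $\rho(x)=x^{-1-a}$ with a rational $a\in(0,1)$, and $\Lambda=\mathscr G_\alpha$. This is a model of type (III). Its smallest filter accurate to a factor $2$ has $\exp\{\Theta(\log^3n)\}$ states. Under ETH its likelihood cannot be approximated in time $\exp\{(\log n)^{3-\epsilon}\}$ for any $\epsilon>0$.

### 7.3 An OU-FGGC model with long memory

Among the finite generalized Gamma convolutions (FGGC) of James (2006), let the random scale be the reciprocal of a Gamma variable with rational shape $a$. Then
$$\rho(x)=x^{-1}(1+x)^{-a}.$$
With $\Lambda=\mathscr G_\alpha$ and $a>2$, the volatility has infinite activity, finite variance and autocorrelation $(1+t)^{-\alpha}$. It has long memory when $\alpha<1$. This model is also of type (III), so both conclusions of Section 7.2 hold for it.
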